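\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Accuracy-first Mechanisms That Are Never Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An accuracy-first mechanism lets an analyst name an error tolerance and pay the privacy cost that it requires. Known noise reduction mechanisms meet the tolerance only with some probability, and making $k$ Gaussian answers simultaneously accurate multiplies their cost by about $\log k$. We show that adaptively chosen tolerances can all be met with probability one, at the least cost that any mechanism can achieve. For general low-sensitivity queries we determine, up to constant factors, which lists of tolerances are compatible with $(\eps,\delta)$-differential privacy. When $\delta/\eps$ is small and the tolerances $w_i$ are large compared with $\log(\eps/\delta)/\eps$, we also determine the constant: the boundary is $\pi^2\sum_i w_i^{-2}\approx\eps^2/(2\log(\eps/\delta))$. This cannot be improved even by an offline mechanism that may fail half of the time. The main tool is a privacy filter that charges an arbitrary channel only its Fisher information. We also give a noise reduction mechanism that returns nested intervals, each certain to contain the true answer, and pays only for the last.
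\end{abstract}

\section{Introduction}

A data analyst usually knows how much error a statistic can tolerate, and seldom knows which privacy parameter will deliver it. Accuracy-first mechanisms \cite{LNRWW,WRWR} address this with \emph{noise reduction} \cite{KHP}. They release better and better estimates and charge only for the last one. Rogers, Samorodnitsky, Wu and Ramdas \cite{RSWR} showed that many Brownian noise reductions, each stopped adaptively, can share one budget with other private mechanisms.

In that framework the privacy budget is enforced, but the accuracy target is not. In the Reddit experiment of \cite{RSWR}, about three percent of the released counts missed their target, and the analyst cannot tell which. Making all of $k$ Gaussian answers accurate multiplies their cost in concentrated differential privacy by about $\log k$, and no budget makes them accurate with certainty. This leaves a basic question. What is the least privacy cost of a list of accuracy requirements, and can it be attained when the requirements arrive adaptively and are tightened later?

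The case of equal tolerances fixed in advance has a substantial history. Steinke and Ullman \cite{SU} proved a lower bound of order $\sqrt{k\log(1/\delta)}/\eps$ on the largest error, for $\delta\ge e^{-k}$, and came within a factor $\sqrt{\log\log k}$ of it. Ganesh and Zhao \cite{GZ} narrowed the gap. Ghazi, Kumar and Manurangsi \cite{GKM} closed it for expected error and nonadaptive queries. Dagan and Kur \cite{DK} attained the same order for adaptive queries and with probability one, provided $\log(1/\delta)\le k/(\log^2k\,(\log\log k)^4)$. They also showed that i.i.d.\ bounded unimodal noise cannot cover the whole range of $\delta$. These results do not identify the optimal constant, and they do not treat unequal tolerances or noise reduction.

Write $L=\log(\eps/\delta)$. Our results, for queries of sensitivity one, are as follows.
\begin{itemize}
\item \emph{Fisher information can serve as a privacy budget} (Theorem~\ref{thm:filter}). After a perturbation that never exceeds $O(L/\eps)$, each statistic may be passed through any channel of bounded Fisher information. The channels then compose almost exactly like Gaussian mechanisms with the same information.
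\item \emph{We characterize the feasible accuracy requirements} (Theorems~\ref{thm:general} and~\ref{thm:lower}). Up to constant factors, tolerances $w_1,w_2,\dots$ can all be met with probability $1-\beta$ if and only if
\[
\frac{\min\{L,\log(1/\beta)\}}{\min_i w_i}+\sum_i\min\Big\{\frac1{w_i},\frac{L}{\eps w_i^2}\Big\}\lesssim\eps .
\]
The mechanism is fully adaptive, and either $\beta$ or $\delta$ may be zero. In particular, the restriction on $\delta$ in \cite{DK} is removed.
\item \emph{Certainty costs $\pi$ standard deviations} (Theorems~\ref{thm:sharp} and~\ref{thm:lower}). For large $L$ and tolerances much larger than $L/\eps$, the first-order price of tolerance $w$ is that of Gaussian noise with standard deviation $w/\pi$. Thus the optimal largest error for $k\gg L\gg1$ queries is $(\pi+o(1))\sqrt{2kL}/\eps$.
\item \emph{The optimal noise admits noise reduction} (Theorem~\ref{thm:nr}). The noise width can be divided by adaptively chosen integers, at a total charge exactly equal to that of a single release at the final width.
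\end{itemize}

The filter rests on one secret number. All perturbations share a random radius, and we compare radius $R$ on one dataset with radius $R+1$ on its neighbor. The second support contains the first, so the privacy loss of each round is bounded \emph{above} by $O(1/R)$, although it is unbounded below. That one-sided bound is enough for the Hellinger distance to control R\'enyi divergences of order up to about $R$. The parameter $\delta$ is spent only on truncating the radius and on the final tail bound, however many queries are asked. A shared radius also appears in the $K$-norm mechanism for the cube \cite{HT,SU}, and shifting a secret variable by one is the idea behind the sparse vector technique \cite{DNRRV}.

As an application we return to the running example of \cite{RSWR}, the release of counts within a relative error $\alpha$. We release counts that are always within that error, and for small $\alpha$ and large counts the cost is optimal to first order at each count vector.

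Several ingredients are known. The squared cosine minimizes Fisher information on an interval \cite{Bickel}. It has been used for rounding \cite{KORW} and proposed as privacy noise \cite{FS}. Fisher information has been studied as a privacy measure in its own right \cite{FS,HGM}, and it governs optimal additive noise in a limit of many compositions and small sensitivity \cite{AACGKS}. Our filter turns it into a nonasymptotic guarantee with exponentially small $\delta$. Work following \cite{RSWR} has developed ex-post R\'enyi privacy \cite{GKKKMZ,RKH} and lossless release for other unbounded noise \cite{ARNP}. A complementary line exploits linear relations among the queries \cite{XDWZK,NTU,NT}. We assume no such relations, and our lower bounds concern unrelated counts.

\section{Preliminaries}

Datasets form a set $\mathcal X$ with a symmetric neighboring relation $\sim$. A \emph{statistic} is a function $f:\mathcal X\to\R$ with $|f(x)-f(x')|\le1$ whenever $x\sim x'$. Logarithms are natural.

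\begin{definition}[\cite{DMNS,DKMMN}]
A mechanism $A$ is $(\eps,\delta)$-DP if $\Pr[A(x)\in E]\le e^\eps\Pr[A(x')\in E]+\delta$ for all $x\sim x'$ and all events $E$. An interactive mechanism is $(\eps,\delta)$-DP if its transcript with every analyst is.
\end{definition}

Except in Theorem~\ref{thm:filter}, we assume $0<\eps\le1$ and $0\le\delta\le\eps/100$, and we put $L=\log(\eps/\delta)$, with $L=\infty$ when $\delta=0$.

\subsection{Concentrated differential privacy}

For $\lambda>1$ the R\'enyi divergence is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\E_P[(dP/dQ)^{\lambda-1}]$. A mechanism is $\rho$-zCDP if $D_\lambda(A(x)\|A(x'))\le\lambda\rho$ for all $\lambda>1$ and $x\sim x'$ \cite{BS}. Adding $N(0,\sigma^2)$ noise to a statistic is $1/(2\sigma^2)$-zCDP. A \emph{privacy filter} \cite{RRUV} lets the analyst choose mechanisms and their costs adaptively, and refuses requests that would exceed a budget.

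\subsection{Fisher cost}

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance. It is jointly convex. A \emph{channel} is a Markov kernel $z\mapsto K_z$ with real input.

\begin{definition}
A channel has Fisher cost $c$ if $H^2(K_z,K_{z'})\le c(z-z')^2/4$ for all $z,z'$.
\end{definition}

Suppose that on an interval $K_z$ has a density $k_z(y)$ with respect to a fixed measure $\mu$, and that $\sqrt{k_z(y)}$ is locally Lipschitz in $z$. By Cauchy--Schwarz and Tonelli, the inequality in the definition holds on that interval if the Fisher information satisfies
\begin{equation}\label{eq:fisher}
4\int\big(\partial_z\sqrt{k_z(y)}\big)^2\,\mu(dy)\le c\qquad\text{for almost every }z.
\end{equation}
Adding $N(0,\sigma^2)$ has Fisher cost $1/\sigma^2$. The \emph{cosine channel} of half-width $h$ adds noise with density
\[
\varphi_h(z)=\frac1h\cos^2\Big(\frac{\pi z}{2h}\Big)\mathbf 1\{|z|\le h\}.
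\]
By \eqref{eq:fisher} it has Fisher cost $\pi^2/h^2$. On its own it is a poor private mechanism, since its privacy loss is infinite with probability of order $h^{-3}$.

\section{Privacy Filters for Fisher Information}

For $a\ge0$, let $U_a$ have density proportional to $e^{-a|u|}$ on $[-1,1]$, and let $\sigma_a^2=\E U_a^2$. Then $\sigma_0^2=1/3$, and $\sigma_a^2\le2/a^2$ by comparison with the untruncated Laplace law.

\begin{definition}[Fisher Filter]\label{def:filter}
Fix budgets $\rho,\eps'\ge0$ and parameters $a,\delta_0\ge0$ and $r,\gamma>0$. The filter draws one secret integer $G$ with
\[
\Pr[G=j]\propto e^{-\gamma j},\qquad 0\le j\le G_{\max}=\Big\lfloor\frac1\gamma\log\Big(1+\frac{e^\gamma-1}{\delta_0}\Big)\Big\rfloor,
\]
where $G_{\max}=\infty$ if $\delta_0=0$. In each round the analyst adaptively makes one of three requests, which is served with fresh randomness.
\begin{enumerate}
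\item \emph{Fisher round.} The analyst names a statistic $f$ and a channel $K$ of Fisher cost $c$, and receives a sample from $K_z$ with $z=f(x)+(r+G)U_a$. The charge is $c/2$, against $\rho$.
\item \emph{zCDP round.} The analyst runs a $\rho'$-zCDP mechanism. The charge is $\rho'$, against $\rho$.
\item \emph{Direct round.} The analyst names a statistic $f$ and $b>0$, and receives $f(x)+(b+G)U_0$. The charge is $1/b$, against $\eps'$.
\end{enumerate}
A request that would overdraw a budget is refused.
\end{definition}

We call $(r+G)U_a$ the \emph{jitter}. Each step of a Brownian noise reduction is a Gaussian mechanism given the earlier steps \cite{ARNP,RKH}, so Brownian noise reductions can be run as zCDP rounds.

\begin{theorem}\label{thm:filter}
For every $\lambda>1$ and $\delta_1>0$, the Fisher filter is $(\eps,\delta_0+\delta_1)$-DP with
\[
\eps=\gamma+\eps'+\kappa\lambda\rho+\frac{\log(1/(\lambda\delta_1))}{\lambda-1},
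\qquad \kappa=(1+\sigma_a^2)\,e^{\lambda(1+a)/r}.
\]
If only direct rounds are allowed, it is $(\gamma+\eps',\delta_0)$-DP.
\end{theorem}

We need two lemmas. The first is a comparison of divergences of a standard kind \cite{SV}. It matters here that its hypothesis is one-sided.

\begin{lemma}\label{lem:onesided}
If $P\le e^\eta Q$ as measures, then $D_\lambda(P\|Q)\le2\lambda e^{\lambda\eta}H^2(P,Q)$ for all $\lambda>1$.
\end{lemma}
\begin{proof}
Let $u=\sqrt{dP/dQ}\in[0,e^{\eta/2}]$ and $F(u)=u^{2\lambda}-1-\lambda(u^2-1)$. Then $F(1)=F'(1)=0$. On $[0,e^{\eta/2}]$,
\[
\tfrac12F''\le\lambda\big((2\lambda-1)e^{(\lambda-1)\eta}-1\big)
\le\lambda(\lambda-1)(2+\eta)e^{(\lambda-1)\eta}
\le2\lambda(\lambda-1)e^{\lambda\eta},
\]
where the middle step uses $e^t-1\le te^t$. Since $\E_Qu^2=1$ and $\E_Q(u-1)^2=H^2(P,Q)$, Taylor's theorem gives
\[
\E_Qu^{2\lambda}=1+\E_QF(u)\le1+2\lambda(\lambda-1)e^{\lambda\eta}H^2(P,Q).
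\]
Take logarithms and divide by $\lambda-1$.
\end{proof}

\begin{lemma}\label{lem:jitter}
Let $|\theta-\theta'|\le1$ and $R>0$. Let $P$ and $Q$ be the output laws of a channel $K$ on the inputs $\theta+RU_a$ and $\theta'+(R+1)U_a$. Then $P\le e^{(1+a)/R}Q$. If $K$ has Fisher cost $c$, then also $H^2(P,Q)\le c(1+\sigma_a^2)/4$.
\end{lemma}
\begin{proof}
If $|z-\theta|\le R$, then $|z-\theta'|\le R+1$, and the ratio of the two input densities at $z$ is
\[
\frac{R+1}R\exp\Big(\frac{a|z-\theta'|}{R+1}-\frac{a|z-\theta|}{R}\Big)\le e^{(1+a)/R}.
\]
Applying $K$ preserves this domination. For the second claim, couple the inputs through the same $U_a$. Joint convexity gives $H^2(P,Q)\le\frac c4\E(\theta'-\theta+U_a)^2$, and $U_a$ has mean zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Fix $x\sim x'$ and the analyst's coins. It suffices to treat a fixed finite number of rounds, since the privacy inequality then extends to infinite transcripts by the monotone class theorem. Let $P_j$ and $Q_j$ be the laws of the transcript on $x$ and $x'$ given $G=j$.

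We compare $P_j$ with $Q_{j+1}$. Given a history, the two laws of the next output have R\'enyi divergence of order $\lambda$ at most a number $d_t$ determined by the history. In a Fisher round we may take $d_t=\kappa\lambda c/2$, by the two lemmas with $R=r+j$. In a zCDP round we may take $d_t=\lambda\rho'$. In a direct round the privacy loss is at most $1/b$ by Lemma~\ref{lem:jitter} with $a=0$, so we may take $d_t=1/b$. On every transcript, $\sum_td_t\le d:=\kappa\lambda\rho+\eps'$.

Let $\mathcal L=\log(dP_j/dQ_{j+1})$. As in the analysis of R\'enyi filters \cite{FZ,WRRW}, taking conditional expectations one round at a time gives $\E_{P_j}\exp((\lambda-1)(\mathcal L-\sum_td_t))\le1$. Put $\eps_1=d+\log(1/(\lambda\delta_1))/(\lambda-1)$. Following \cite{CKS}, we use $(1-y)y^{\lambda-1}\le1/\lambda$ on $[0,1]$ to obtain, for every event $E$,
\[
P_j(E)-e^{\eps_1}Q_{j+1}(E)\le\E_{P_j}(1-e^{\eps_1-\mathcal L})_+
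\le\frac1\lambda\E_{P_j}e^{(\lambda-1)(\mathcal L-\eps_1)}\le\delta_1 .
\]
If there are only direct rounds, then $\mathcal L\le\eps'$, so $P_j(E)\le e^{\eps'}Q_{j+1}(E)$ and we take $\eps_1=\eps'$ and $\delta_1=0$ below.

Finally we average over $G$. Write $p_j=\Pr[G=j]$. Then $p_j=e^\gamma p_{j+1}$ for $j<G_{\max}$. If $G_{\max}$ is finite, it has probability $(e^\gamma-1)/(e^{\gamma(G_{\max}+1)}-1)\le\delta_0$. Hence
\[
\sum_jp_jP_j(E)\le\delta_0+\delta_1+e^{\eps_1}\sum_{j<G_{\max}}p_jQ_{j+1}(E)
\le\delta_0+\delta_1+e^{\eps_1+\gamma}\sum_jp_jQ_j(E).\qedhere
\]
\end{proof}

From now on we take $\delta_0=\delta_1=\delta/2$ and $\gamma\le\eps/4$. Then $e^\gamma-1\le\eps/3$ and $1+\frac23e^L\le e^L$. So for $\delta>0$,
\begin{equation}\label{eq:params}
G_{\max}\le L/\gamma,\qquad\text{and}\qquad\log(1/(\lambda\delta_1))\le L\ \text{ whenever }\lambda\ge2/\eps .
\end{equation}
For large $L$, Gaussian mechanisms can spend a total Fisher information of about $\eps^2/(2L)$. Arbitrary channels can spend almost as much.

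\begin{corollary}\label{cor:tuned}
Let $0<\eta<1$ and $2/\eta\le L<\infty$. There is an $(\eps,\delta)$-DP Fisher filter with $2\rho=(1-\eta)\eps^2/(2L)$ whose jitter never exceeds $s=56\,\eta^{-3/2}L/\eps$ in absolute value.
\end{corollary}
\begin{proof}
Take $\eps'=0$, $\gamma=\eta\eps/8$, $\lambda=1+2L/\eps$, $a=\sqrt{8/\eta}$ and $r=4\lambda(1+a)/\eta$. Then $\kappa\le e^{\eta/2}$ and $\lambda\rho\le e^{\eta/4}(1-\eta)\eps/2$. Since $e^{3\eta/4}(1-\eta)\le1-\eta/4$, Theorem~\ref{thm:filter} and \eqref{eq:params} give a privacy parameter of at most $\eta\eps/8+(1-\eta/4)\eps/2+\eps/2=\eps$. Also $r\le48\eta^{-3/2}L/\eps$ and $G_{\max}\le8L/(\eta\eps)$.
\end{proof}

\section{General Composition of Accuracy Requirements}

The analyst now adaptively submits pairs $(f_i,w_i)$ and wants each answer within $w_i>0$ of $f_i(x)$. The number of requests is not known and may be infinite. Fix a failure probability $0\le\beta\le1/100$ with $\beta+\delta>0$, and define
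\[
B=\min\{L,\log(1/\beta)\},\qquad
\Gamma(w)=\frac B{\min_iw_i}+\sum_i\min\Big\{\frac1{w_i},\frac L{\eps w_i^2}\Big\}.
\]

\begin{theorem}\label{thm:general}
There is an $(\eps,\delta)$-DP interactive mechanism that answers requests as long as the tolerances so far satisfy $\Gamma(w)\le\eps/1600$. For every dataset and every analyst, with probability at least $1-\beta$ all answers are within their tolerances.
\end{theorem}
\begin{proof}
Use the Fisher filter with $a=0$ and $\gamma=\eps'=\eps/4$. If $\delta=0$, allow only direct rounds. Otherwise take $r=\lambda=1+4L/\eps\le5L/\eps$ and $\rho=\eps/(16\lambda)\ge\eps^2/(80L)$. Then $\kappa=4e/3<4$, and each of the four terms in Theorem~\ref{thm:filter} is at most $\eps/4$.

Serve a request with $w<20L/\eps$ by a direct round with $b=w/2$. Its charge is $2/w\le40\min\{1/w,L/(\eps w^2)\}$, so these charges total at most $\eps/40\le\eps'$. Serve any other request by a Fisher round with the cosine channel of half-width $w/2$. Its charge is $2\pi^2/w^2$, so these charges total at most $2\pi^2\eps^2/(1600L)\le\rho$. The filter therefore refuses nothing.

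We have $\Pr[G>t]\le e^{-\gamma t}$ and $G\le L/\gamma$, so $G\le4B/\eps$ with probability at least $1-\beta$. On this event $G\le w/4$ for every answered request, because $w\ge1600B/\eps$. A direct round then errs by at most $w/2+G\le w$. A Fisher round errs by at most $w/2+r+G\le w$.
\end{proof}

\begin{remark}
A statistic can be requested repeatedly with decreasing tolerances. Round each tolerance down to a power of two, and query again only when the rounded value changes. The terms of the sum in $\Gamma$ for this statistic then total at most eight times the term for its last tolerance. This is the doubling method of \cite{LNRWW}. The next section avoids paying for the earlier answers at all.
\end{remark}

\section{Cosine Noise Reduction Mechanisms}

Brownian noise reduction is possible because a wide Gaussian is a narrow Gaussian plus independent noise. A nonconstant bounded variable is never infinitely divisible, so one might not expect this property of the cosine density. It does hold when the ratio of the widths is an integer.

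\subsection{Refining a cosine density}

Let $m\ge2$ be an integer. Let $\nu_m$ be the uniform distribution on the points $y_i=2i-m-1$ for $1\le i\le m$, and define
\[
p_m(y)=\frac\pi{m^2}\sum_{i:\,y_i<y}\sin\frac{\pi(y-y_i)}m,\qquad
\mu_m=\frac1{m^2}\,\nu_m+\Big(1-\frac1{m^2}\Big)p_m(y)\,dy .
\]
For example, $\mu_2$ is a random sign with probability $1/4$, and otherwise has density $\frac\pi4\cos(\pi y/2)$ on $[-1,1]$.

\begin{lemma}\label{lem:conv}
The measure $\mu_m$ is a probability measure on $[1-m,m-1]$, and $\varphi_m=\varphi_1*\mu_m$.
\end{lemma}
\begin{proof}
If exactly $j$ of the points $y_i$ lie below $y$, summing the sines gives
\[
p_m(y)=\frac\pi{m^2}\cdot\frac{\sin(\pi j/m)}{\sin(\pi/m)}\cdot\sin\frac{\pi(y+m-j)}m .
\]
This vanishes for $j=0$ and $j=m$. For other $j$ we have $y+m-j\in[j-1,j+1]\subset[0,m]$, so $p_m\ge0$.

Consider the operator $\mathcal D_h=1+(h/\pi)^2\,d^2/dy^2$ on distributions. The function $p_m$ is continuous, is annihilated by $\mathcal D_m$ between the points $y_i$, and has a jump of $\pi^2/m^3$ in its derivative at each of them. So $\mathcal D_mp_m=\nu_m$. Integrating gives $\int p_m=1$, and hence $\mu_m$ is a probability measure. Since $\mathcal D_1=m^{-2}\mathcal D_m+(1-m^{-2})$, we also have $\mu_m=\mathcal D_1p_m$.

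The function $\varphi_h$ is continuously differentiable on $\R$ and equals $(1+\cos(\pi y/h))/(2h)$ on its support. So $\mathcal D_h\varphi_h=u_h$, the uniform density on $[-h,h]$. Therefore
\[
\mathcal D_m(\varphi_1*\mu_m)=(\mathcal D_1\varphi_1)*(\mathcal D_mp_m)=u_1*\nu_m=u_m=\mathcal D_m\varphi_m .
\]
The kernel of $\mathcal D_m$ consists of sinusoids, and $\varphi_1*\mu_m-\varphi_m$ has compact support. The difference is therefore zero.
\end{proof}

Define the \emph{refinement channel} by
\[
K^m_z(dy)=\frac{\varphi_1(z-y)}{\varphi_m(z)}\,\mu_m(dy)\quad\text{for }|z|<m,
\]
and let $K^m_z$ be the point mass at $\pm(m-1)$ when $\pm z\ge m$. Its output $y$ specifies an interval $[y-1,y+1]\subset[-m,m]$ that contains the point of $[-m,m]$ nearest to $z$.

Lemma~\ref{lem:conv} alone does not give a composition theorem. If refinement were more revealing at some inputs than at others, an analyst could refine only when it is most revealing. In fact the information is the same throughout the interval.

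\begin{lemma}\label{lem:refine}
The channel $K^m$ has Fisher cost $\pi^2(1-1/m^2)$.
\end{lemma}
\begin{proof}
Inside its support, $\psi=\sqrt{\varphi_h}$ satisfies $\psi''=-(\pi/2h)^2\psi$. Hence
\begin{equation}\label{eq:ground}
(\varphi_h')^2/\varphi_h=2\varphi_h''+(\pi^2/h^2)\varphi_h\qquad\text{on }(-h,h).
\end{equation}
Take $z\in(-m,m)$ such that $z\pm1$ are not atoms of $\mu_m$. This excludes finitely many points. As $\varphi_1'$ is Lipschitz, we may differentiate $\varphi_m=\varphi_1*\mu_m$ twice at $z$ under the integral. The Fisher information at $z$ is the variance of $(\varphi_1'/\varphi_1)(z-y)$ under $K_z^m$, whose mean is $\varphi_m'(z)/\varphi_m(z)$. By \eqref{eq:ground}, first with $h=1$ and then with $h=m$, this variance is
\[
\frac{2\varphi_m''(z)+\pi^2\varphi_m(z)}{\varphi_m(z)}-\Big(\frac{\varphi_m'(z)}{\varphi_m(z)}\Big)^2=\pi^2-\frac{\pi^2}{m^2}.
\]
By \eqref{eq:fisher}, the Hellinger bound holds on $(-m,m)$. In particular $K_z^m$ has a Hellinger limit as $z\uparrow m$. Since $K_z^m$ is supported in $[z-1,m-1]$, the limit is the point mass at $m-1$. The other endpoint is symmetric, so the bound extends to $\R$.
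\end{proof}

\subsection{Filters with cosine noise reduction}

Fix a Fisher filter whose jitter never exceeds $s$ in absolute value.

\begin{definition}[Cosine Noise Reduction]
To open a statistic $f$, the analyst chooses $h>0$ and runs a Fisher round with the cosine channel of half-width $h$. Its output $y$ defines the \emph{core} $[y-h,y+h]$. At any later time the analyst may choose an integer $m\ge2$ and run a Fisher round on $f$ with the channel $z\mapsto K^m_{m(z-y)/h}$. If the output is $y'$, the new core has center $y+hy'/m$ and half-width $h/m$. After each round the \emph{reported interval} is the core enlarged by $s$ on both sides.
\end{definition}

\begin{theorem}\label{thm:nr}
Let an analyst open and refine any number of statistics, in any adaptive order and interleaved with other rounds. With probability one, the reported intervals for each statistic $f$ are nested and all contain $f(x)$. The total charge for a statistic whose last core has half-width $h$ is exactly $\pi^2/(2h^2)$.
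\end{theorem}
\begin{proof}
By Lemma~\ref{lem:refine} and scaling, refining from half-width $h$ to $h'=h/m$ has Fisher cost $\pi^2(h'^{-2}-h^{-2})$. Together with the opening cost, the charges telescope.

The cores are nested by construction. Let $I=[f(x)-s,f(x)+s]$, which contains every jittered input. We claim that every core meets $I$. The first core contains its input. If a core meets $I$ and the next input is $z\in I$, then the point of the core nearest to $z$ also lies in $I$. The next core contains that point, which proves the claim. Hence every reported interval contains $f(x)$.
\end{proof}

\begin{remark}
Without jitter the successive likelihoods telescope, so the last center is a sufficient statistic. This is the noise reduction property as defined in \cite{WRWR,RSWR}. The integer ratio in Lemma~\ref{lem:conv} is necessary. The characteristic function of $\varphi_h$ vanishes exactly at the points $j\pi/h$ with $j\in\Z$ and $|j|\ge2$. If $\varphi_1$ is a convolution factor of $\varphi_m$, then $2m$ and $3m$ are integers, and so is $m$.
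\end{remark}

\begin{theorem}\label{thm:sharp}
For every $\eta\in(0,1)$ there is $C$ such that the following holds when $C\le L<\infty$. An $(\eps,\delta)$-DP interactive mechanism answers adaptively chosen statistics within adaptively chosen tolerances $w_i\ge CL/\eps$, with probability one, as long as
\[
\pi^2\sum_iw_i^{-2}\le(1-\eta)\frac{\eps^2}{2L}.
\]
For a statistic refined by cosine noise reduction, only the last tolerance enters the sum.
\end{theorem}
\begin{proof}
Use Corollary~\ref{cor:tuned} with $\eta/3$ in place of $\eta$, and serve tolerance $w$ with a core of half-width $h=w-s$. For large $C$ we have $h\ge(1-\eta/3)w$. Since $1-\eta\le(1-\eta/3)^3$, the charges in Theorem~\ref{thm:nr} fit within the budget.
\end{proof}

\section{Lower Bounds}

We now show that Theorems~\ref{thm:general} and~\ref{thm:sharp} are optimal, even among mechanisms that know all requests in advance. Let a dataset be any finite multiset of records in $\{0,1\}^k$, with neighbors differing by the replacement of one record. Let $F(x)\in\Z^k$ be the sum of the records, so that each count $F_i$ is a statistic.

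\begin{theorem}\label{thm:lower}
Let $A$ be $(\eps,\delta)$-DP. Suppose that for every $x$, with probability at least $1-\beta$, we have $|A(x)_i-F_i(x)|\le w_i$ for all $i$.
\begin{enumerate}
\item[(a)] If $\beta\le1/100$ and $\beta+\delta>0$, then $\Gamma(w)\le1600\,\eps$.
\item[(b)] For every $\eta\in(0,1)$ there is $C$ such that, if $\beta\le1/2$, $C\le L<\infty$ and $\min_iw_i\ge CL/\eps$, then
\[
\pi^2\sum_iw_i^{-2}\le(1+\eta)\frac{\eps^2}{2L}.
\]
\end{enumerate}
\end{theorem}

We may assume $\delta>0$, since part (a) for $\delta=0$ follows by letting $\delta\downarrow0$.

\subsection{Reduction to the error vector}

Call a random vector $Z\in\R^k$ \emph{$(\eps,\delta)$-stable} if $\E\phi(Z+v)\le e^\eps\E\phi(Z)+\delta$ for all $v\in\{\pm1\}^k$ and all measurable $\phi:\R^k\to[0,1]$. The next lemma is an averaging argument of the kind used in \cite{BDKT}.

\begin{lemma}\label{lem:stable}
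Under the hypotheses of Theorem~\ref{thm:lower}, there is an $(\eps,3\delta/2)$-stable $Z$ with $\Pr[\,|Z_i|\le w_i\text{ for all }i\,]\ge1-\beta$.
\end{lemma}
\begin{proof}
Let the multiplicities of the $2^k$ records in $x$ be independent and uniform on $\{0,\dots,N\}$, where $N\ge4/\delta$. Put $Z=A(x)-F(x)$. Given $v$, let $u,\bar u$ be the complementary records with $\bar u-u=v$. Replacing one copy of $u$ by $\bar u$ is a bijection $x\mapsto x'$ between two subsets of the sample space, each of probability at least $1-2/N$. For such a pair, $A(x')-F(x')+v=A(x')-F(x)$. Applying privacy to each pair and averaging gives $\E\phi(Z+v)\le e^\eps\E\phi(Z)+\delta+2/N$.
\end{proof}

The rest of the proof uses only the conclusion of this lemma. Let $q=\lfloor1/\eps\rfloor$, $\bar\eps=q\eps\in(1/2,1]$ and $W_i=w_i/q$, so that $\bar\eps W_i=\eps w_i$. Iterating stability $q$ times accumulates an additive term of at most $\frac32\delta(e-1)/\eps\le3e^{-L}$. After replacing $Z$ by $Z/q$, we thus have an $(\bar\eps,3e^{-L})$-stable vector that lies in the box $\mathcal B=\prod_i[-W_i,W_i]$ with probability at least $1-\beta$.

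Let $v$ be uniform on $\{\pm1\}^k$ and independent of $Z$. Every test $\Psi(v,z)$ with values in $[0,\Lambda]$ satisfies
\begin{equation}\label{eq:test}
\E\Psi(v,Z+v)\le e^{\bar\eps}\,\E\Psi(v,Z)+3e^{-L}\Lambda .
\end{equation}
As in fingerprinting arguments \cite{BUV,SU}, our tests look for correlation between $v$ and the error.

\subsection{All tolerances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Fix $i$ and let $p(t)=\Pr[Z_i>t]+\Pr[Z_i<-t]+6e^{-L}$. Stability gives $p(t-1)\le e\,p(t)$. We have $p(W_i)\le7e^{-B}$, and $p(t)\ge1$ for $t<0$. Taking $\lfloor W_i\rfloor+1$ steps gives $1\le7e^{W_i+1-B}$. As $B\ge\log100$, it follows that
\begin{equation}\label{eq:wmin}
W_i\ge B-3\ge B/3\ge1 .
\end{equation}

Next let $S=\sum_i\min\{1/W_i,L/W_i^2\}$, and suppose that $S>360$. Put $b_i=\omega\min\{1,L/W_i\}$ and $t_i=b_i/(W_i+1)$, with $\omega$ chosen so that $\sum_it_i=3$. By \eqref{eq:wmin}, $\omega S=\sum_ib_i/W_i\le6$. So $\omega<1/60$, $t_i<1/120$, and
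\[
\sum_ib_i^2\le\omega L\sum_ib_i/W_i\le L/10 .
\]
Let $g_i(z)$ be $b_iz/(W_i+1)$ clipped to $[-b_i,b_i]$, and let $T(v,z)=\prod_i(1+v_ig_i(z_i))$. Then $T\ge0$ and $\E_vT(v,z)=1$ for every $z$. For $z\in\mathcal B$ there is no clipping at $z+v$, so
\[
\E_vT(v,z+v)=\prod_i(1+t_i)\ge e^{2.9}>18,\qquad
\E_vT(v,z+v)^2\le\prod_i(1+2t_i+b_i^2)\le e^{6+L/10}.
\]
Apply \eqref{eq:test} to $\Psi=\min\{T,e^L\}$, and use $\Psi\ge T-e^{-L}T^2$. Since $e^{6-0.9L}<7$, the left side exceeds $0.99\cdot11$. The right side is at most $e+3$, a contradiction.

Hence $S\le360$. Since $\eps w_i\ge W_i/2$, this and \eqref{eq:wmin} give $\Gamma(w)/\eps\le6+4\cdot360\le1600$.
\end{proof}

\subsection{The sharp constant}

For part (b) we replace the linear functions $g_i$ by the score of the cosine density. The errors may be correlated in any way, so we also let the scale of the test depend on the error vector.

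\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Suppose the claim fails for some $\eta$. Then there is a sequence of counterexamples with $L\to\infty$ and $L/W\to0$, where $W=\min_iW_i$, and with $\pi^2\sum_iW_i^{-2}>(1+\eta)\bar\eps^2/(2L)$. Fix $\xi\in(0,1/10)$ such that $(1+\xi)^2(1+3\xi)^2\le(1-4\xi)(1+\eta)$. Asymptotic notation refers to this sequence. It is uniform in $i$, $v$ and $z$, and may depend on $\xi$.

\emph{The test.} Put $W_i'=(1+3\xi)W_i$, $V=\pi^2\sum_iW_i'^{-2}$ and $\tau=(1+\xi)\bar\eps$. Then $\tau^2/V\le2(1-4\xi)L$. For $z\in(1+2\xi)\mathcal B$ define
\[
g_i(z_i)=\frac\pi{W_i'}\tan\frac{\pi z_i}{2W_i'},\qquad
t(z)=\frac\tau{\sum_ig_i'(z_i)},\qquad
T(v,z)=\prod_i\big(1+t(z)v_ig_i(z_i)\big).
\]
Write $S(z)=\sum_ig_i(z_i)^2$. The identity $2g_i'=\pi^2/W_i'^2+g_i^2$ gives $\sum_ig_i'=(V+S)/2\ge\max\{V/2,\sqrt{VS}\}$. Therefore
\begin{equation}\label{eq:scale}
t(z)^2S(z)\le\tau^2/V\le2(1-4\xi)L,\qquad t(z)\le2\tau/V\le8L .
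\end{equation}
On this domain $|g_i|=O(1/W)$. So $t|g_i|=o(1)$, the test $T$ is positive, and $\E_vT(v,z)=1$. Moreover $(\log g_i')'=g_i$. Moving each coordinate by at most one therefore changes every $g_i'$, and hence $t$, by a factor $1+O(1/W)$.

\emph{The test after a shift.} Let $\Lambda=e^{(1-\xi)L}$. We claim that
\begin{equation}\label{eq:claim}
\E_v\min\{T(v,z+v),\Lambda\}\ge e^\tau-o(1)\qquad\text{for }z\in(1+\xi)\mathcal B .
\end{equation}
Fix such a $z$, and note that $z+v\in(1+2\xi)\mathcal B$. The variables $X_i=t(z)v_ig_i(z_i+v_i)$ are independent and uniformly $o(1)$. Their means are
\[
\E X_i=\tfrac12t(z)\big(g_i(z_i+1)-g_i(z_i-1)\big)=(1+o(1))\,t(z)g_i'(z_i)>0 .
\]
So $\sum_i\E X_i=\tau+o(1)$ and $\E\prod_i(1+X_i)=e^\tau+o(1)$. Also $|X_i|\le t(z)|g_i(z_i)|+2t(z)g_i'(z_i)$, and the second terms sum to $2\tau$. By \eqref{eq:scale}, for large $L$,
\begin{equation}\label{eq:squares}
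\sum_i\max_{v_i}X_i^2\le\big(\sqrt{2(1-4\xi)L}+2\tau\big)^2\le2(1-3\xi)L .
\end{equation}

Tilt the law of $v$ by the weight $\prod_i(1+X_i)$. The coordinates stay independent. Since $(1+x)\log(1+x)=x+(\frac12+o(1))x^2$ as $x\to0$, the tilted mean of $\log(1+X_i)$ is at most $\E X_i+(\frac12+o(1))\E X_i^2$. The tilted mean of $X_i$ lies between $0$ and $\E X_i+\E X_i^2$. By \eqref{eq:squares}, both $\sum_i\log(1+X_i)$ and $\sum_iX_i$ have tilted variance $O(L)$. By Chebyshev's inequality, the event
\[
\mathcal E=\Big\{\sum_i\log(1+X_i)\le(1-2\xi)L,\quad\Big|\sum_iX_i\Big|\le3L\Big\}
\]
has tilted probability $1-o(1)$.

Write $t(z+v)=(1+\zeta)t(z)$, where $\zeta=O(1/W)$ depends on $v$. On $\mathcal E$,
\[
\log\frac{T(v,z+v)}{\prod_i(1+X_i)}=\sum_i\log\Big(1+\frac{\zeta X_i}{1+X_i}\Big)
=\zeta\sum_iX_i+O\Big(|\zeta|\sum_iX_i^2\Big)=O(L/W)=o(1).
\]
In particular $T(v,z+v)\le\Lambda$ on $\mathcal E$. The left side of \eqref{eq:claim} is thus at least $(1-o(1))\E[\mathbf 1_{\mathcal E}\prod_i(1+X_i)]=e^\tau-o(1)$, as claimed.

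\emph{The contradiction.} Let $\chi(z)$ be $\min_i((1+\xi)W_i-|z_i|)/(\xi W_i)$, clipped to $[0,1]$. It equals one on $\mathcal B$ and zero outside $(1+\xi)\mathcal B$, and $\chi(z+v)\ge\chi(z)-1/(\xi W)$. Apply \eqref{eq:test} to $\Psi=\chi\cdot\min\{T,\Lambda\}$, extended by zero. By \eqref{eq:claim},
\[
e^\tau\,\E\chi(Z)-o(1)\le e^{\bar\eps}\,\E\chi(Z)+3e^{-\xi L}.
\]
This is impossible, because $\E\chi(Z)\ge1/2$ and $e^\tau-e^{\bar\eps}\ge\xi/2$.
\end{proof}

Taking equal tolerances gives the following answer to the problem of Steinke and Ullman.

\begin{corollary}\label{cor:su}
Let $\beta\le1/100$ and $\beta+\delta>0$. The least tolerance within which an $(\eps,\delta)$-DP mechanism can answer all of $k$ arbitrary statistics with probability $1-\beta$ is
\[
\Theta\Big(\frac{\min\{k,\sqrt{kL}\}+\min\{L,\log(1/\beta)\}}{\eps}\Big).
\]
If $L\to\infty$ and $k/L\to\infty$, it is $(\pi+o(1))\sqrt{2kL}/\eps$, uniformly in $0\le\beta\le1/2$. Both statements hold for adaptive and for nonadaptive queries.
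\end{corollary}
\begin{proof}
The first statement follows from Theorems~\ref{thm:general} and~\ref{thm:lower}(a). For the second, $\sqrt{kL}/\eps$ is of larger order than $L/\eps$. So Theorem~\ref{thm:sharp} applies, and Theorem~\ref{thm:lower}(b) rules out the tolerance $c\sqrt{2kL}/\eps$, and hence all smaller ones, for each fixed $c<\pi$.
\end{proof}

\section{Application: Relative Error and Other Targets}

\subsection{Counts with relative error}

Consider an unknown count $\theta>0$ with a public upper bound $n$, and a target relative error $\alpha\in(0,1)$. Open the count with half-width $n$. Let $h$ denote the half-width of the current core and $b$ the lower end of the reported interval. Halve the core until $h\le\sqrt\alpha\,b$. If now $\alpha b\le s$, discard the count. Otherwise refine by $m=\lceil h/(\alpha b-s)\rceil$ and release the center. If the filter refuses a round, release nothing.

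A released count errs by at most $h/m+s\le\alpha b\le\alpha\theta$. The precision, in the sense of \cite{RSWR}, is therefore one on every run. The next result shows that the cost is optimal at each count vector. In part (b), as in the synthetic experiment of \cite{RSWR}, the input is a vector of counts and neighbors differ by at most one in each coordinate.

\begin{theorem}\label{thm:relative}
Fix $\eta\in(0,1)$. Consider a sequence of instances with counts $\theta_1,\dots,\theta_k$ in which $\eps\le1/2$, $\alpha\to0$, $L\to\infty$ and $\alpha\eps\min_i\theta_i/L\to\infty$. The following hold for all sufficiently late instances.
\begin{enumerate}
\item[(a)] If $\pi^2\sum_i(\alpha\theta_i)^{-2}\le(1-\eta)\eps^2/(2L)$, then the procedure above, run in the filter of Corollary~\ref{cor:tuned} with parameter $\eta/2$, releases all $k$ counts with probability one.
\item[(b)] If $\pi^2\sum_i(\alpha\theta_i)^{-2}\ge(1+\eta)\eps^2/(2L)$, then no $(\eps,\delta)$-DP mechanism releases all $k$ counts within relative error $\alpha$, with probability at least $1/2$, on every input whose coordinates are within a factor $1\pm\sqrt\alpha$ of those of $\theta$.
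\end{enumerate}
\end{theorem}
\begin{proof}
(a) Consider one count $\theta_i$. We have $s=o(\alpha\theta_i)$, and at all times $\theta_i-2(h+s)\le b\le\theta_i$. So the halving stops, and at that time $b=(1-o(1))\theta_i$. It does not stop at the first core, and the stopping condition failed at half-width $2h$. This gives $h\ge(\frac12-o(1))\sqrt\alpha\,\theta_i$. Hence $m\to\infty$, and the last half-width is $h/m\ge(1-1/m)(\alpha b-s)=(1-o(1))\alpha\theta_i$. By Theorem~\ref{thm:nr}, the total Fisher cost is at most $(1+o(1))\pi^2\sum_i(\alpha\theta_i)^{-2}$, which is within the budget.

(b) Suppose that $A$ is such a mechanism. Each term of the sum is $o(\eps^2/L)$. By fixing some coordinates at their values in $\theta$ and ignoring them, we may assume that also $\pi^2\sum_i(\alpha\theta_i)^{-2}\le2\eps^2/L$.

Fix a small $\xi>0$. Theorem~\ref{thm:general} applies with privacy parameters $(\xi\eps,\xi\delta)$, with $\beta=0$ and with tolerances $\sqrt\alpha\,\theta_i/2$, because for these $\Gamma=o(\eps)$. On fixed coordinate queries its mechanism adds a noise vector that is independent of the data. Let $X$ be its output on $\theta$, rounded to integers. Then $X$ is $(\xi\eps,\xi\delta)$-stable and $|X_i-\theta_i|\le\sqrt\alpha\,\theta_i$.

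Put $Z=A(X)-X$. Using first the stability of $X$ and then the privacy of $A$,
\[
\E\phi(Z+v)\le e^{\xi\eps}\,\E\phi\big(A(X+v)-X\big)+\delta\le e^{(1+\xi)\eps}\,\E\phi(Z)+3\delta .
\]
With probability at least $1/2$, we have $|Z_i|\le\alpha(1+\sqrt\alpha)\theta_i$ for all $i$. This is the conclusion of Lemma~\ref{lem:stable} with parameters $((1+\xi)\eps,2\delta)$. The proof of Theorem~\ref{thm:lower}(b) then gives $\pi^2\sum_i(\alpha\theta_i)^{-2}\le(1+o(1))(1+\xi)^2\eps^2/(2L)$. This is a contradiction when $(1+\xi)^2<1+\eta$.
\end{proof}

Private selection of which counts to release can be run in zCDP rounds. Its cost is separate, and Theorem~\ref{thm:relative} makes no claim about it.

\subsection{General loss functions}

Certainty also extends to arbitrary private algorithms. Let $\ell(x,y)$ measure how far an output $y$ misses its target, and assume that $\ell(\cdot,y)$ is a statistic for every $y$. Let $A_\rho$ be a $\rho$-zCDP algorithm for each $\rho>0$. Suppose that on the actual dataset $\Pr[\ell(x,A_\rho(x))\le0]\ge3/4$ for all $\rho\ge\rho^*$, where $\rho^*$ is unknown.

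\begin{corollary}
For any $g>0$ there is a procedure, in a Fisher filter with jitter at most $s$, that either is stopped by the filter or returns an output with $\ell(x,y)\le g+2s$. Its expected charge is at most $36\max\{\rho^*,g^{-2}\}$.
\end{corollary}
\begin{proof}
Consider the channel that accepts $z\le s$, rejects $z\ge s+g$, and accepts with probability $\cos^2(\pi(z-s)/(2g))$ in between. By \eqref{eq:fisher} it has Fisher cost $\pi^2/g^2$. Applied to $\ell(x,y)$ in a Fisher round, it always accepts when $\ell\le0$ and never accepts when $\ell>g+2s$.

For $j=0,1,\dots$, run $A_{\rho_j}$ with $\rho_j=2^j/g^2$, test its output, and stop at the first acceptance. Trial $j$ is charged at most $6\rho_j$. If $j^*$ is the first index with $\rho_{j^*}\ge\rho^*$, the expected charge is at most
\[
6\rho_{j^*}\Big(2+\sum_{i\ge1}2^i4^{-i}\Big)=18\rho_{j^*}\le36\max\{\rho^*,g^{-2}\}.\qedhere
\]
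\end{proof}

Over many tasks the expected charges simply add. No factor depending on the number of tasks is needed to make every returned output correct.

\section{Conclusion}

Accuracy can be enforced as strictly as privacy. Once tolerances are well above $\log(\eps/\delta)/\eps$, adaptivity, refinement by integer factors and certainty all come at no first-order cost, and the price of a tolerance $w$ is the Fisher information $\pi^2/w^2$.

Several questions remain. We have not optimized the explicit constants, so the results do not say at what scale these mechanisms overtake Gaussian noise in practice. For tolerances comparable to $\log(\eps/\delta)/\eps$, we determine the cost only up to a constant factor. We do not know the least overhead of refinement through arbitrary real ratios. Finally, it would be useful to have a Fisher filter for vector statistics of bounded $\ell_2$ sensitivity whose jitter per coordinate does not grow with the dimension.

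\end{document}
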